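\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathcal T}
\newcommand{\p}{\mathcal P}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\bino}{\medskip\noindent}

\title[Strong bi-metric regularity on long horizons]{Strong bi-metric regularity on long horizons: decay of sensitivity and optimal feedback in affine problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study control-affine optimal control problems with a convex compact control set on an arbitrarily long interval $[0,T]$. We assume that the optimality maps of the problems on $[\tau,T]$ are strongly bi-metrically regular at a reference extremal, uniformly in $\tau$, in norms taken over unit time intervals. Near that extremal, the effect of a disturbance is then shown to decay exponentially with the distance in time. The extremals are locally optimal and are generated by a feedback, in general discontinuous, which forgets small errors exponentially. Its closed loop is uniquely solvable for every nearby affine plant. The constants depend on the regularity parameters and on bounds for the data, but not on $T$. Neither a switching structure nor symmetry of $H_{ux}B$ is assumed. We verify the regularity hypothesis under a growth condition when the linearized dynamics is exponentially stable. As an application, we obtain time-uniform error estimates and quadratic regret bounds for receding horizon control whose predictions stay near the reference extremal. If $H_{ux}B$ is symmetric, the predictions may be computed by the Euler scheme.
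\end{abstract}

\maketitle

\section{Introduction}

Optimal control problems in which the control enters affinely usually have bang-bang solutions, and the stability theory based on coercivity does not apply to them. A substitute is {\em strong bi-metric regularity} (Sbi-MR), introduced in \cite{QV}. It requires that the Pontryagin system be locally uniquely solvable for disturbances that are small in a strong norm, and that the solution be Lipschitz continuous with respect to a weaker norm. Sufficient conditions are given in \cite{PSV,QSV}; see also the survey \cite{JOV}. Dom\'inguez Corella, Quincampoix and Veliov \cite{DQV} obtained conditions which allow a non-convex objective, for the problem
\begin{equation}\label{Eg}
\min\int_0^T\big[w(t,x(t))+\la s(t,x(t)),u(t)\ra\big]\dd t,
\end{equation}
\begin{equation}\label{Ex}
\dot x(t)=a(t,x(t))+B(t,x(t))u(t),\qquad x(0)=x^0,\qquad u(t)\in U,
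\end{equation}
where $x(t)\in\R^n$ and $U\subset\R^m$. One of their stated motives is the justification of Model Predictive Control (MPC).

In practice MPC optimizes over a window much shorter than $[0,T]$, and it acts on a plant that differs from the model. Its justification therefore needs two facts which do not follow directly from a regularity theorem on a fixed interval. The remote future must have little influence on the present decision. Also, the optimal feedback, which is discontinuous here, must define a well-posed closed loop in which errors do not accumulate.

The first property is known as exponential decay of sensitivity. It has been proved for coercive problems in continuous time \cite{GSS} and for nonlinear programs and discrete-time systems under uniform nondegeneracy conditions \cite{NA,SAZ,HS}. It is related to the exponential turnpike property \cite{TZ}, and it leads to regret bounds for MPC \cite{Lin}. To our knowledge, these results do not cover the Pontryagin system of an affine problem, whose right-hand side is discontinuous.

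As for the second property, coercive problems have a Lipschitz continuous optimal feedback \cite{DKV}, which MPC approximates \cite{DKKVV}. A discontinuous feedback, in contrast, may be unstable under measurement errors \cite{Hermes}. Fields of bang-bang extremals have been constructed for given switching structures \cite{ASZ,NS,PS}. The accuracy of MPC for affine problems is studied in \cite{ADV} on a fixed horizon, by comparison with the undisturbed open-loop solution.

The aim of this paper is to derive both properties from bi-metric regularity itself. Our hypothesis (R) is Sbi-MR of the problems on $[\tau,T]$, uniformly in $\tau$, in norms taken over unit intervals. It contains no decay and no optimality requirement. We show that near the reference extremal it implies
\begin{itemize}
\item exponential decay of sensitivity (Theorem \ref{Tdecay});
\item existence of a locally optimal feedback that forgets errors exponentially, and well-posedness of its closed loop under a persistent small plant mismatch (Theorem \ref{Tfb}).
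\end{itemize}
The set $U$ is any convex compact set, and the symmetry condition of \cite{DQV} is not needed. For a fixed $T$ the hypotheses of \cite{DQV} imply (R), and the well-posedness statement appears to be new already in that case.

Theorem \ref{Tdecay} is a nonsmooth relative of Perron's principle that bounded responses to bounded inputs force an exponential dichotomy (see \cite{Coppel}, and \cite{PT} for a smooth nonlinear version). The linear proof multiplies a solution by a slowly varying weight. This cannot be done with bang-bang controls, so we move slowly through a one-parameter family of exact solutions instead. The main tool for Theorem \ref{Tfb} is Lemma \ref{Losc}, a scale-invariant bound for the oscillation of the minimizers of the Hamiltonian along an extremal. We also use two known ideas: obtaining time regularity from stability by a time shift \cite{DH}, and obtaining quadratic growth from stability under tilts \cite{DL}.

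The main results are formulated in Section \ref{Smain} and proved in Section \ref{Sproof}. Section \ref{Sspec} gives a sufficient condition for (R) with parameters independent of $T$, and an example. Section \ref{Srhc} treats receding horizon control.

\section{Uniform bi-metric regularity and its consequences}\label{Smain}

Put $f=a+Bu$, $g=w+\la s,u\ra$ and $H=g+\la p,f\ra$. For $q=(x,p)$ define
\[
X(t,q,u):=(f,-\nabla_xH),\qquad S(t,q):=\nabla_uH=s(t,x)+B(t,x)^\top p,
\]
and for $\sigma\in\R^m$ define
\[
\M(\sigma):=\operatorname*{Argmin}_{v\in U}\la\sigma,v\ra,\qquad
G(\sigma,u):=\la\sigma,u\ra-\min_{v\in U}\la\sigma,v\ra .
\]
For a convex compact $U$ the map $\M$ is upper semicontinuous with convex compact values, $G$ is Lipschitz in $\sigma$, and
\begin{equation}\label{Emon}
0\le G(\sigma+\eta,u)\le\la\eta,u-v\ra\qquad\text{if } u\in\M(\sigma),\ v\in\M(\sigma+\eta).
\end{equation}
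Controls are measurable functions with values in $U$, and relations between functions of time hold almost everywhere.

Given $\tau\in[0,T)$, an initial state $\chi$ and a disturbance $z=(\xi,\pi,\rho,\nu)$, we consider the following system for $y=(q,u)$ on $[\tau,T]$:
\begin{gather}
\dot q=X(t,q,u)+\zeta,\qquad u\in\M(S(t,q)-\rho),\qquad\text{where }\zeta:=(-\xi,\pi),\label{EOS}\\
x(\tau)=\chi,\qquad p(T)=\nu.\label{EBC}
\end{gather}
This is the disturbed optimality system of \cite{DQV}, with disturbed boundary values as well. It is also the exact optimality system of the problem $(\p_z)$ with dynamics $\dot x=f-\xi$ and cost
\[
J_z:=\int_\tau^Tg_z\dd t+\la\nu,x(T)\ra,\qquad g_z:=g-\la\pi,x\ra-\la\rho,u\ra .
\]
A trajectory-control pair for this dynamics is called a {\em process} of $(\p_z)$. We fix a solution $\hat y=(\hat q,\hat u)$, $\hat q=(\hat x,\hat p)$, for $\tau=0$, $\chi=x^0$, $z=0$. A hat denotes evaluation along $\hat y$. We set
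\[
\hat\sigma(t):=S(t,\hat q(t)),\qquad K:=\hat H_{ux}\hat B-(\hat H_{ux}\hat B)^\top,
\]
and $\T_r:=\{(t,x):t\in[0,T],\ |x-\hat x(t)|\le r\}$. The symmetry condition of \cite{DQV} is $K=0$.

\bino
{\em Assumption (A1).} We have $T\ge1$, the set $U$ is convex and compact, and $a,B,w,s$ are twice differentiable in $(t,x)$. A number $M\ge1$ bounds $U$ and $\hat p$. On $\T_1$ it also bounds these four functions, their first and second derivatives, and the Lipschitz constants of all of them.

\bino
The {\em cell} $I_k$ is the intersection of $[k,k+1]$ with the interval on which the functions in question are defined. Only cells of positive length are counted. Let
\begin{gather*}
\|y\|_{I_k}:=\|q\|_{L^\infty(I_k)}+\|u\|_{L^1(I_k)},\qquad \|y\|:=\max_k\|y\|_{I_k},\\
\|z\|_{I_k}:=\|\xi\|_{L^1(I_k)}+\|\pi\|_{L^1(I_k)}+\|\rho\|_{L^\infty(I_k)},\qquad \|z\|_Z:=\max_k\|z\|_{I_k}+|\nu|,\\
\|z\|_\sim:=\|\xi\|_\infty+\|\pi\|_\infty+\|\rho\|_{1,\infty}+|\nu|,\qquad \|\rho\|_{1,\infty}:=\|\rho\|_\infty+\|\dot\rho\|_\infty .
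\end{gather*}
The norm $\|(x,u)\|_{I_k}$ is defined like $\|y\|_{I_k}$. We call $D=(\chi,z)$ the {\em data}. Their {\em size} is $|\chi-\hat x(\tau)|+\|z\|_\sim$, and the distance between data is $\|D-D'\|:=|\chi-\chi'|+\|z-z'\|_Z$.

\bino
{\em Assumption (R).} There are $\kappa\ge1$ and $\alpha,\beta\in(0,1]$ such that the following holds for every $\tau\in[0,T)$. For data $D$ of size at most $\beta$, system \eqref{EOS}--\eqref{EBC} has exactly one solution $y=y(\tau,D)$ with $\|y-\hat y\|\le\alpha$, and for any two such data
\begin{equation}\label{ER}
\|y(\tau,D)-y(\tau,D')\|\le\kappa\|D-D'\|.
\end{equation}

\bino
A {\em constant} is a positive number depending only on $n,m,M,\kappa,\alpha,\beta$. In particular it does not depend on $T$ or $\tau$. The letters $C$ and $c$ denote constants that may change from line to line, and $O(\cdot)$ has the corresponding meaning.

\begin{thm}\label{Tdecay}
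Let (A1) and (R) hold. There are constants $\beta_1\le\beta$, $\lambda$ and $C$ such that, for every $\tau$ and all data $D,D'$ of size at most $\beta_1$, the solutions $y=y(\tau,D)$ and $y'=y(\tau,D')$ satisfy on every cell
\begin{equation}\label{Edecay}
\|y-y'\|_{I_k}\le C\Big(e^{-\lambda(k-\tau)}|\chi-\chi'|+\sum_je^{-\lambda|k-j|}\|z-z'\|_{I_j}+e^{-\lambda(T-k)}|\nu-\nu'|\Big).
\end{equation}
\end{thm}

Conversely, \eqref{Edecay} implies an estimate of the form \eqref{ER}. Given local unique solvability, uniform Sbi-MR and exponential decay of sensitivity are therefore equivalent.

Now fix a small $z$ on $[0,T]$. Let $V(\tau,\chi)$ be the cost $J_z$ of the extremal $y(\tau,\chi,z)$, and let $P(\tau,\chi)$ be its co-state at time $\tau$. Put $V(T,\chi)=\la\nu,\chi\ra$ and $P(T,\chi)=\nu$. The feedback we study is $\M(\Sigma(t,x))$, where
\[
\Sigma(t,x):=S\big(t,(x,P(t,x))\big)-\rho(t).
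\]

\begin{thm}\label{Tfb}
Let (A1) and (R) hold. There are constants $\varrho,\delta,C$ such that the following is true whenever $\|z\|_\sim\le\delta$.

{\rm(i)} On $\T_\varrho$ the function $P$ is $C$-Lipschitz and $P=\nabla_xV$. Every process of $(\p_z)$ that starts at $(\tau,\chi)$ and stays in $\T_\varrho$ has cost at least $V(\tau,\chi)$.

{\rm(ii)} Let $b$ and $\eta$ be measurable errors with $\e_k:=\|b\|_{L^1(I_k)}+\|\eta\|_{L^\infty(I_k)}\le\delta$ for all $k$. Every solution of
\begin{equation}\label{Ecl}
\dot x=f(t,x,u)-\xi+b,\qquad u\in\M(\Sigma(t,x)+\eta),
\end{equation}
with $|x(0)-x^0|\le\delta$ stays in $\T_{\varrho/2}$. With $\bar y=y(0,x(0),z)$ it satisfies
\begin{equation}\label{Eiss}
\|(x,u)-(\bar x,\bar u)\|_{I_k}\le C\sum_{j\le k}e^{-\lambda(k-j)}\e_j .
\end{equation}
If $b=0$, its cost exceeds $V(0,x(0))$ by at most $C\sum_k\e_k^2$.

{\rm(iii)} Let $\varphi(t,x,u)$ be measurable in $t$, affine in $u$ and $M$-Lipschitz in $(x,u)$, with $|\varphi|\le\delta$. For every initial state within distance $\delta$ of $x^0$, the closed loop
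\begin{equation}\label{Eplant}
\dot x=f(t,x,u)-\xi+\varphi(t,x,u),\qquad u\in\M(\Sigma(t,x)),
\end{equation}
has exactly one solution $(x^*,u^*)$ on $[0,T]$, and $\M(\Sigma(t,x^*(t)))$ is a singleton for a.e.\ $t$. If $(x,u)$ is as in {\rm(ii)}, but with $f+\varphi$ in place of $f$ in the differential equation, then
\begin{equation}\label{Einc}
\|(x,u)-(x^*,u^*)\|_{I_k}\le Ce^{Ck}\Big(|x(0)-x^*(0)|+\max_{j\le k}\e_j\Big).
\end{equation}
\end{thm}

Since $\Sigma$ is Lipschitz, $\eta$ covers measurement errors and sampling. The mismatch $\varphi$ does not appear on the right of \eqref{Einc}. Unlike \eqref{Eiss}, that estimate is not claimed to be uniform in time. By (iii), all measurable selections of the feedback produce the same trajectory, in the sense of Carath\'eodory as well as in the sense of Filippov.

\section{Proof of the main results}\label{Sproof}

The proof has seven steps. We use the standard existence theorem for differential inclusions whose right-hand side is bounded, measurable in $t$, upper semicontinuous in the state, and has nonempty convex compact values \cite{Filippov}. Controls generating such solutions are obtained from Filippov's measurable selection lemma.

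\bino
{\bf Step 1.} We first describe disturbed extremals through their switching functions. The function $\Phi:=S_t+S_qX$ is Lipschitz in $(t,q)$ for $|q-\hat q(t)|\le1$, it is affine in $u$, and $\Phi_u(t,\hat q(t))=K(t)$. If $\dot q=X(t,q,u)+\zeta$, then $\frac{\dd}{\dd t}S(t,q)=\Phi(t,q,u)+S_q\zeta$. Hence
\begin{equation}\label{Edot}
\Big|\frac{\dd}{\dd t}\big(S(t,q)-\hat\sigma\big)-K(u-\hat u)\Big|\le C(|q-\hat q|+|\zeta|).
\end{equation}
We call $(u,\sigma)$ a {\em $\gamma$-pair} on an interval if $\sigma$ is Lipschitz, $u\in\M(\sigma)$, and
\[
|\sigma-\hat\sigma|\le\gamma,\qquad|\dot\sigma-\dot{\hat\sigma}-K(u-\hat u)|\le\gamma,\qquad\max_k\|u-\hat u\|_{L^1(I_k)}\le\gamma .
\]
By \eqref{Edot}, a solution of \eqref{EOS} with $\|y-\hat y\|+\|z\|_\sim\le\gamma$ gives the $C\gamma$-pair $(u,S(t,q)-\rho)$.

For the converse we use the following correction. Suppose that $\dot q=X(t,q,u)+\zeta$ on an interval with left end $t_1$, and let $v$ be another control. Let $W$ solve
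\begin{equation}\label{EW}
\dot W=X(t,q,v)-X(t,q,u)-W .
\end{equation}
Then $q':=q+W$ satisfies $\dot q'=X(t,q',v)+\zeta'$, where
\begin{equation}\label{EW2}
|\zeta'-\zeta|\le C|W|,\qquad\|W\|_\infty\le|W(t_1)|+C\max_k\|v-u\|_{L^1(I_k)} .
\end{equation}
Given a $\gamma$-pair $(v,\sigma)$ on $[\tau,T]$ with small $\gamma$, apply this to $(\hat q,\hat u)$ with $W(\tau)=0$, and put $\rho:=S(t,q')-\sigma$. By \eqref{Edot}, $(q',v)$ solves \eqref{EOS}--\eqref{EBC} for data of size $O(\gamma)$, and it lies within $O(\gamma)$ of $\hat y$. We call it the {\em lift} of the pair.

\bino
{\bf Step 2.} Regularity bounds the variation of the controls.

\begin{lem}\label{Lbv}
There are constants $\gamma_1,C_0$ such that, for every $\tau$ and every $\gamma_1$-pair $(u,\sigma)$ on $[\tau,T]$, the essential variation of $u$ on each open subinterval of length at most $1$ does not exceed $C_0$.
\end{lem}

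\begin{proof}
Let $(q,u)$ be the lift, with disturbances $\zeta,\rho$. For small $\e>0$ define on $[\tau+\e,T]$
\[
u_\e(t):=u(t-\e),\qquad q_\e(t):=q(t)-\int_{t-\e}^tX(\theta,q(\theta),u(\theta))\dd\theta,
\]
and $\rho_\e(t):=S(t,q_\e(t))-\sigma(t-\e)$. Then $u_\e\in\M(S(t,q_\e)-\rho_\e)$ and
\[
\dot q_\e(t)=X(t-\e,q(t-\e),u_\e(t))+\zeta(t)=X(t,q_\e(t),u_\e(t))+\zeta(t)+O(\e).
\]
Also $q_\e-q$ and $\rho_\e-\rho$ are $O(\e)$ uniformly, and
\[
\dot\rho_\e=\Phi(t,q_\e,u_\e)-\Phi(t-\e,q(t-\e),u_\e)+O(\gamma_1+\e)=O(\gamma_1+\e).
\]
Thus $(q,u)$ and $(q_\e,u_\e)$ solve the system on $[\tau+\e,T]$ for data of size $O(\gamma_1+\e)$ at distance $O(\e)$ from each other. If $\gamma_1$ is a small constant, both lie within $\alpha$ of $\hat y$ for all sufficiently small $\e$, because translation is continuous in $L^1$. Now (R) gives $\|u-u(\cdot-\e)\|_{L^1(I_k)}\le C\e$. The claim follows as $\e\to0$.
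\end{proof}

\noindent
{\bf Step 3.} Let $\omega(\sigma,r)$ denote the diameter of the compact set $\bigcup_{|\eta|\le r}\M(\sigma+\eta)$. This is an upper semicontinuous function bounded by $2M$.

\begin{lem}\label{Losc}
There are constants $\gamma_2,C$ with the following property. Let $(u,\sigma)$ be a $\gamma_2$-pair on $[\tau,T]$, and let $J\subset[\tau,T]$ be a closed interval of length at most $1$. Let $r:J\to(0,\gamma_2]$ be $\gamma_2$-Lipschitz. Then
\begin{equation}\label{Eosc}
\int_J\frac{\omega(\sigma(t),r(t))}{r(t)}\dd t\le C .
\end{equation}
\end{lem}

\begin{proof}
We construct short excursions from the pair, each of which turns oscillation of $\M$ into variation of the control. Lemma \ref{Lbv} then bounds their total effect.

Take $\gamma_2\le\gamma_1/2$ and choose $u$ right-continuous, so that $u(t)\in\M(\sigma(t))$ for all $t<T$. We consider modifications $(u+\Delta,\sigma+\eta)$ with $u+\Delta\in\M(\sigma+\eta)$. By \eqref{Emon} they satisfy $\la\Delta,\eta\ra\le0$. Such a modification is a $\gamma_1$-pair if
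\begin{equation}\label{Eslack}
\|\eta\|_\infty,\quad\|\dot\eta-K\Delta\|_\infty,\quad\|\Delta\|_1\ \le\ \gamma_1/2 .
\end{equation}
Put $\gamma:=\gamma_1/(4M+2)$. Fix $t_0$, and write $r=r(t_0)$ and $\omega=\omega(\sigma(t_0),r)$. We assume that $[t_0-Nr,t_0+Nr]$ lies in the interior of $J$, for a constant $N\ge2/\gamma$ determined below. The excursion at $t_0$ is built backward in time.

\smallskip
{\em (a) Leaving the pair.} There are $\eta_0$ with $|\eta_0|\le r$ and $v_0\in\M(\sigma(t_0)+\eta_0)$ such that $|u(t_0)-v_0|\ge\omega/2$. Let $\eta^*=\eta_0+re$, where $e$ is a unit vector with $\la e,u(t_0)-v_0\ra=|u(t_0)-v_0|$. Then $|\eta^*|\le2r$ and
\begin{equation}\label{Estar}
G(\sigma(t_0)+\eta^*,u(t_0))\ge\la\sigma(t_0)+\eta^*,u(t_0)-v_0\ra\ge r\omega/2 .
\end{equation}
Let $l=2r/\gamma$. Put $\eta=\Delta=0$ after $t_0+l$, and on $[t_0,t_0+l]$ solve
\[
\dot\eta=K\Delta-\eta^*/l,\qquad u+\Delta\in\M(\sigma+\eta),\qquad\eta(t_0+l)=0 .
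\]
Let $\mu$ be the essential supremum of $|\Delta|$ on this interval. Then $|\eta|\le Cr$ and $|\eta(t_0)-\eta^*|\le C\mu r$. By \eqref{Emon}, $G(\sigma+\eta,u)\le C\mu r$ almost everywhere on the interval, hence also at $t_0$ by right continuity. Comparison with \eqref{Estar} gives
\begin{equation}\label{Emu}
\mu\ge c\,\omega .
\end{equation}

{\em (b) Returning to the pair.} Let a prime denote the derivative with respect to $\theta=t_0-t\ge0$. As long as $\eta\ne0$, continue by
\[
\eta'=-K\Delta+\gamma\Delta-\gamma\eta/|\eta|,\qquad u+\Delta\in\M(\sigma+\eta).
\]
Since $K$ is skew-symmetric and $\la\Delta,\eta\ra\le0$, we have
\begin{equation}\label{Efric}
\la\Delta,\eta'\ra\ge\gamma|\Delta|^2,\qquad|\eta|'\le C|\Delta|-\gamma\le C|\Delta|^2-\gamma/2,
\end{equation}
where the last step is Young's inequality. There is a constant $\theta_0\le1/2$ such that \eqref{Eslack} holds on $[t_0-\theta,T]$ whenever $\theta\le\theta_0$ and $l\le\theta_0$. For such $\theta$, Lemma \ref{Lbv} applies on $[t_0-\theta,T]$ to both pairs. So the variation of $\Delta$ on $(0,\theta)$ is at most $2C_0$.

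Let $R(\theta):=\max_{[0,\theta]}|\eta|$. Since $R'\ge0$ and $\la\Delta,\eta\ra\le0$, integration by parts gives
\[
\gamma\int_0^\theta\frac{|\Delta|^2}{R}\le\int_0^\theta\Big\la\Delta,\Big(\frac\eta R\Big)'\Big\ra\le2C_0+4M .
\]
By \eqref{Efric}, $(\ln R)'\le C|\Delta|^2/R$. Therefore $R\le CR(0)\le Cr$, and then $\int_0^\theta|\Delta|^2\le Cr$. Using \eqref{Efric} again, we get $|\eta(\theta)|\le C_1r-\gamma\theta/2$ with a constant $C_1$ independent of $\gamma_2$ and $N$.

Fix $N>2\max\{1,C_1\}/\gamma$ and require $N\gamma_2\le\theta_0$. Then $\eta$ vanishes at some $\theta<Nr$, and we put $\eta=\Delta=0$ at all earlier times $t$. The excursion is supported in $[t_0-Nr,t_0+Nr]$ and satisfies $|\eta|\le Cr$.

\smallskip
{\em (c) Summation.} Take points $t_1,\dots,t_j$ whose intervals $[t_i-Nr(t_i),t_i+Nr(t_i)]$ are disjoint and lie in the interior of $J$. Superpose their excursions, and let $\mu_i:=\|\Delta_i\|_\infty$. We claim that $\sum_{i\le j}\mu_i\le2C_0$.

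If this is known for $j-1$ points, then $\|\Delta\|_1\le2N\gamma_2(2C_0+2M)$. So \eqref{Eslack} holds if $\gamma_2$ is a small constant, and the variation of $\Delta$ in $J$ is at most $2C_0$. This variation is at least $\sum\mu_i$, because $\Delta$ vanishes between the excursions. The claim follows by induction. By \eqref{Emu},
\begin{equation}\label{Esum}
\sum_i\omega(\sigma(t_i),r(t_i))\le C .
\end{equation}

Introduce on $J$ the variable $\varsigma$ with $\dd\varsigma=\dd t/r(t)$. Since $N\gamma_2\le1/2$, each point of $J$ within $Nr(t)$ of $t$ has $\varsigma$-distance at most $2N$ from $t$. Hence \eqref{Esum} applies to any arithmetic progression in $\varsigma$ with step $5N$, after at most two points near the ends of $J$ are removed. These two contribute at most $4M$. Integration over the offset of the progression gives \eqref{Eosc}.
\end{proof}

Take $r$ constant in Lemma \ref{Losc}. For a $\gamma_2$-pair $(u,\sigma)$ on $[\tau,T]$, an interval $J$ of length at most $1$, and any measurable $\eta$ and $v$, we obtain
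\begin{equation}\label{ED}
v\in\M(\sigma+\eta)\ \text{ on }J\quad\Longrightarrow\quad\|v-u\|_{L^1(J)}\le C\|\eta\|_{L^\infty(J)} .
\end{equation}
For $\|\eta\|_\infty>\gamma_2$ this holds because $U$ is bounded. Letting $r\to0$, we also see that $\M(\sigma(t))$ is a singleton for a.e.\ $t$.

\bino
{\bf Step 4.} We prove Theorem \ref{Tdecay}. Fix $\tau$ and put $L:=4\kappa$. Two data {\em agree on} a closed interval $J\subset\R$ if their components $\xi,\pi,\rho$ coincide on $J\cap[\tau,T]$, their initial states coincide when $\tau\in J$, and their terminal co-states coincide when $T\in J$.

\begin{lem}\label{Lsweep}
There is a constant $\beta_2\le\beta$ with the following property. Let $D_0,D_1$ have size at most $\beta_2$ and agree on $J^+:=J+[-L,L]$. Then there are data $D=(\chi_0,z)$ of size at most $\beta$ which agree with $D_0$ on $J$ and satisfy
\[
\|z-z_0\|_\sim\le\tfrac12\|D_1-D_0\|,\qquad y(\tau,D)=y(\tau,D_1)\ \text{ on }J\cap[\tau,T].
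\]
\end{lem}

\begin{proof}
Let $\e=\|D_1-D_0\|$. For $\mu\in[0,1]$ let $(q_\mu,u_\mu)$ be the solution for the data $D_0+\mu(D_1-D_0)$. By (R), $q_\mu(t)$ is $\kappa\e$-Lipschitz in $\mu$. On $J^+$ all these functions solve \eqref{EOS} with the same $\zeta_0,\rho_0$. Define
\[
\mu(t):=\big(1-\operatorname{dist}(t,J)/L\big)_+,\qquad q(t):=q_{\mu(t)}(t).
\]
The function $q$ is Lipschitz and has the boundary values prescribed by $D_0$. It equals $q_1$ on $J$ and $q_0$ outside $J^+$. On these two sets we take $u=u_1$ and $u=u_0$, respectively.

Let $t\in(\tau,T)$ be an interior point of $J^+\setminus J$ which is a point of differentiability of $q$ and a Lebesgue point of $\zeta_0$. With $\mu=\mu(t)$ and small $\theta>0$,
\[
\Big|q(t+\theta)-q(t)-\int_t^{t+\theta}\big[X(\cdot,q_\mu,u_\mu)+\zeta_0\big]\Big|\le\frac{\kappa\e\theta}{L}=\frac{\e\theta}{4}.
\]
As $\theta\to0$, the averages of $u_\mu$ over $[t,t+\theta]$ have a cluster point in $\M(S(t,q(t))-\rho_0(t))$, by upper semicontinuity and convexity. Since $X$ is affine in $u$, we can select a measurable $u\in\M(S(t,q)-\rho_0)$ on $J^+\setminus J$ such that
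\[
|\dot q-X(t,q,u)-\zeta_0|\le\e/4 .
\]
Thus $(q,u)$ solves the system for data $D$ which differ from $D_0$ only in $\xi$ and $\pi$, only on $J^+\setminus J$, and by at most $\e/4$ in each. Finally $\|q-\hat q\|_\infty\le\kappa\beta_2$, and \eqref{ED} for the pair $(\hat u,\hat\sigma)$ gives $\|u-\hat u\|_{L^1(I_k)}\le C\beta_2$. For small $\beta_2$ the uniqueness in (R) shows that $(q,u)=y(\tau,D)$.
\end{proof}

Suppose that $D_0,D_1$ have size at most $\beta_2/2$ and agree on $[k-iL,k+1+iL]$ for an integer $i\ge0$. Apply the lemma $i$ times, each time replacing $D_1$ by the new data and shortening the interval by $L$ at both ends. The sizes stay below $\beta_2$, and the solution on $I_k$ does not change. Then (R) gives
\begin{equation}\label{Ehalf}
\|y(\tau,D_1)-y(\tau,D_0)\|_{I_k}\le\kappa2^{-i}\|D_1-D_0\| .
\end{equation}

For general $D,D'$, let $\phi_j$ be the continuous function equal to $1$ for $t\le j$, equal to $0$ for $t\ge j+1$, and affine in between. Put $D^j:=D+\phi_j(D'-D)$, where the boundary values are multiplied by $\phi_j(\tau)$ and $\phi_j(T)$. These data lead from $D$ to $D'$, have size at most $4\beta_1$, and $D^j$ differs from $D^{j-1}$ only in $(j-1,j+1)$. Apply \eqref{Ehalf} to each consecutive pair, or \eqref{ER} if $|j-k|\le2$, and sum. This proves \eqref{Edecay} with $\beta_1=\beta_2/8$ and $\lambda=(\ln2)/L$.

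\bino
{\bf Step 5.} We prove part (i) of Theorem \ref{Tfb}. Choose a constant $\varrho_1$ with $(2\kappa+1)\varrho_1\le\beta_1$, so small that solutions for data of size $2\varrho_1$ give $\gamma_2$-pairs. Let $\|z\|_\sim\le\varrho_1$, $(\tau,\chi)\in\T_{\varrho_1}$ and $\bar y=y(\tau,\chi,z)$. By uniqueness, the restriction of $\bar y$ to $[t,T]$ is $y(t,\bar x(t),z)$. Therefore
\[
\bar p(t)=P(t,\bar x(t)),\qquad\bar\sigma(t):=S(t,\bar q(t))-\rho(t)=\Sigma(t,\bar x(t)).
\]
Since $P$ is $\kappa$-Lipschitz in $x$ and $\bar q$ is $C$-Lipschitz, $P$ and $\Sigma$ are $C$-Lipschitz on $\T_{\varrho_1}$.

For a process $(x,u)$ of $(\p_z)$ in $\T_1$, the adjoint equation and Taylor's formula give
\begin{equation}\label{Eincr}
g_z(t,x,u)-g_z(t,\bar x,\bar u)+\frac{\dd}{\dd t}\la\bar p,x-\bar x\ra
=G(\bar\sigma,u)+O\big(|x-\bar x|^2+|x-\bar x||u-\bar u|\big).
\end{equation}
Integrate this over $[\tau,T]$ for the extremal $y(\tau,\chi',z)$. Estimate $G$ by \eqref{Emon} and sum over the cells using Theorem \ref{Tdecay}. For data of size at most $\beta_1$ this yields
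\begin{equation}\label{EC11}
|V(\tau,\chi')-V(\tau,\chi)-\la P(\tau,\chi),\chi'-\chi\ra|\le C|\chi'-\chi|^2 .
\end{equation}

For a process in $\T_{\varrho_1}$ on $J=[t_1,t_2]$ we claim that
\begin{equation}\label{Eloss}
\ell_J(x,u):=\int_Jg_z\dd t+V(t_2,x(t_2))-V(t_1,x(t_1))=\int_JG(\Sigma(t,x),u)\dd t .
\end{equation}
Indeed, take $\bar y=y(t_1,x(t_1),z)$. Then $|x-\bar x|\le C(t_2-t_1)$ on $J$. By \eqref{Eincr} and \eqref{EC11}, the two sides of \eqref{Eloss} differ by $O((t_2-t_1)^2)$ when $J$ is short. Both sides are additive in $J$, so they are equal. Since $G\ge0$, part (i) follows for every $\varrho\le\varrho_1$. We fix $\varrho:=\varrho_1/(4\kappa)$.

\bino
{\bf Step 6.} In the next two lemmas $\|z\|_\sim\le\varrho$, the interval $J=[t_1,t_2]$ has length at most $1$, norms of trajectories and controls are taken over $J$, and $\bar y=y(t_1,x(t_1),z)$.

\begin{lem}\label{Lgrowth}
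Let $(x,u)$ be a process of $(\p_z)$ on $J$ that lies in $\T_{2\varrho}$, and let $Y(t):=\int_{t_1}^t(u-\bar u)$. Then $\|x-\bar x\|_\infty^2+\|Y\|_\infty^2\le C\ell_J(x,u)$.
\end{lem}

\begin{proof}
Integration by parts in $\int B(t,\bar x)\dot Y$ and Gronwall's inequality give $\|x-\bar x\|_\infty\le C\|Y\|_\infty$. Choose $t_0\in J$ and a unit vector $e$ with $\la e,Y(t_0)\ra=\|Y\|_\infty$. For $0\le r\le\varrho/2$ put
\[
\psi(t):=\min\{r,\tfrac{\varrho}{2}(t_0-t)_+\}\,e .
\]
Let $z'$ be $z$ with $\rho+\psi$ in place of $\rho$, and let $y'=y(t_1,x(t_1),z')$. Then $x'$ stays in $\T_{\varrho_1}$, and $\|u'-\bar u\|_1\le2\kappa r$.

The problems $(\p_z)$ and $(\p_{z'})$ have the same dynamics. They also have the same function $V(t_2,\cdot)$, because $\psi=0$ after $t_0$. By \eqref{Eloss} for $z'$,
\[
\ell_J(x,u)-\int_J\la\psi,u\ra\ge\ell_J(x',u')-\int_J\la\psi,u'\ra ,
\]
where $\ell_J$ still refers to $z$. As $\ell_J(x',u')\ge0$, we obtain
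\[
\ell_J(x,u)\ge\int_J\la\psi,\dot Y\ra-2\kappa r^2\ge r\|Y\|_\infty-(4M/\varrho+2\kappa)r^2 .
\]
Take $r=c\|Y\|_\infty$ with a small constant $c$. This is allowed since $\|Y\|_\infty\le2M$.
\end{proof}

\begin{lem}\label{Lwin}
Let $(x,u)$ solve \eqref{Ecl} on $J$ and lie in $\T_\varrho$. If $\e:=\|b\|_1+\|\eta\|_\infty$ is smaller than a suitable constant, then $\|x-\bar x\|_\infty+\|u-\bar u\|_1\le C\e$. If moreover $b=0$, then $\ell_J(x,u)\le C\e^2$.
\end{lem}

\begin{proof}
Let $(\tilde x,u)$ be the process of $(\p_z)$ with $\tilde x(t_1)=x(t_1)$. Then $\|\tilde x-x\|_\infty\le C\e$. So $\tilde x$ lies in $\T_{2\varrho}$, and $u\in\M(\Sigma(t,\tilde x)+O(\e))$. Put $d=\|\tilde x-\bar x\|_\infty$ and select $v\in\M(\Sigma(t,\tilde x))$. By \eqref{ED} for the pair $(\bar u,\bar\sigma)$,
\[
\|u-\bar u\|_1+\|v-\bar u\|_1\le C(d+\e).
\]
Lemma \ref{Lgrowth}, \eqref{Eloss} and \eqref{Emon} now give
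\[
cd^2\le\ell_J(\tilde x,u)\le C\e\|u-v\|_1\le C\e(d+\e).
\]
Hence $d\le C\e$, and both claims follow.
\end{proof}

To pass to long intervals, let $x$ be any continuous curve in $\T_\varrho$ starting at $(\tau,\chi)$. Let $\bar y^j$ be the extremal of $(\p_z)$ that starts on this curve at the left end of $I_j$. At time $j+1$ the states of $\bar y^j$ and $\bar y^{j+1}$ differ by at most $\|x-\bar x^j\|_{L^\infty(I_j)}$. Theorem \ref{Tdecay} and the triangle inequality give
\begin{equation}\label{Efan}
\|\bar y^k-y(\tau,\chi,z)\|_{I_k}\le C\sum_{j<k}e^{-\lambda(k-j)}\|x-\bar x^j\|_{L^\infty(I_j)} .
\end{equation}

Let $\delta\le\varrho$ be a small constant. Lemma \ref{Lwin} and \eqref{Efan} prove \eqref{Eiss} on every initial interval on which $x$ stays in $\T_\varrho$. On such an interval $|x-\hat x|\le C\delta\le\varrho/2$, so $x$ never leaves $\T_{\varrho/2}$. For $b=0$ the excess cost is $\sum_k\ell_{I_k}(x,u)\le C\sum_k\e_k^2$. This proves (ii). The same argument works if only $\e_k\le2\delta$.

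\bino
{\bf Step 7.} We prove (iii). Regard $\varphi(t,x(t),u(t))$ as a part of $b$. By Step 6, all solutions considered in (iii) stay within $C\delta$ of $(\hat x,\hat u)$ on each cell. In particular, a solution $(x^*,u^*)$ of \eqref{Eplant} exists on all of $[0,T]$. Put $\sigma^*(t):=\Sigma(t,x^*(t))$.

First we show that $(u^*,\sigma^*)$ is a $C\delta$-pair. On a short interval $[t_1,t_2]$, compare it with $\bar y=y(t_1,x^*(t_1),z)$. Lemma \ref{Lwin} gives
\[
|\sigma^*(t_2)-\bar\sigma(t_2)|+\|u^*-\bar u\|_{L^1(t_1,t_2)}\le C\delta(t_2-t_1).
\]
Moreover, $\sigma^*(t_1)=\bar\sigma(t_1)$ and $(\bar u,\bar\sigma)$ is a $C\delta$-pair. Hence the increment of $\sigma^*-\hat\sigma-\int K(u^*-\hat u)$ over $[t_1,t_2]$ is $O(\delta(t_2-t_1))$, as required. For small $\delta$, Lemma \ref{Losc} therefore applies to $(u^*,\sigma^*)$. In particular, $\M(\sigma^*)$ is a singleton almost everywhere.

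Now let $(x,u)$ be as in \eqref{Einc} and fix $k$. Take a positive number $E\le C\delta$ with $E\ge|x(k)-x^*(k)|+\e_k$, and set
\[
\Psi(t):=E+\int_k^t|u-u^*|,\qquad t\in I_k .
\]
By Gronwall's inequality $|x-x^*|\le C\Psi$. Thus $|u-u^*|\le\omega(\sigma^*,C_2\Psi)$ for a constant $C_2$. For $t_1<t_2$ in $I_k$, apply Lemma \ref{Lwin} to both solutions, and apply \eqref{ER} to the extremals starting at $x(t_1)$ and $x^*(t_1)$. This gives a constant $C_3\ge1$ such that
\begin{equation}\label{Eshort}
\Psi(t_2)\le C_3\Psi(t_1)+C_3\delta(t_2-t_1).
\end{equation}
Define
\[
r(t):=C_2\max_{\theta\in I_k}\big(\Psi(\theta)-C_3\delta|\theta-t|\big).
\]
This function is $C_2C_3\delta$-Lipschitz and bounded by $C\delta$. Since $\Psi$ is nondecreasing, \eqref{Eshort} gives $C_2\Psi\le r\le C_2C_3\Psi$. For small $\delta$, Lemma \ref{Losc} yields
\[
\ln\frac{\max\Psi}{E}=\int_{I_k}\frac{|u-u^*|}{\Psi}\dd t\le C_2C_3\int_{I_k}\frac{\omega(\sigma^*,r)}{r}\dd t\le C .
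\]
Letting $E$ decrease to its lower bound, we obtain
\[
\|(x,u)-(x^*,u^*)\|_{I_k}\le C\big(|x(k)-x^*(k)|+\e_k\big).
\]
Iteration gives \eqref{Einc}, and uniqueness is the case of zero errors. Theorem \ref{Tfb} is proved.

\section{A sufficient condition and special cases}\label{Sspec}

In this section (R) is not assumed. Let $\hat A=\hat f_x$. For $\delta u\in L^1(\tau,T)$ define $\delta x$ and $\delta p$ by
\[
\dot{\delta x}=\hat A\delta x+\hat B\delta u,\quad\delta x(\tau)=0,\qquad
-\dot{\delta p}=\hat A^\top\delta p+\hat H_{xx}\delta x+\hat H_{ux}^\top\delta u,\quad\delta p(T)=0,
\]
and put $\Lambda\delta u:=\hat H_{ux}\delta x+\hat B^\top\delta p$. Integration by parts, as in \cite{DQV}, gives
\[
\Gamma(\delta u):=\int_\tau^T\big[\la\hat H_{xx}\delta x,\delta x\ra+2\la\hat H_{ux}\delta x,\delta u\ra\big]\dd t=\int_\tau^T\la\Lambda\delta u,\delta u\ra\dd t .
\]
The following is a long-horizon version of condition (A2) in \cite{DQV}. It uses the $\gamma$-pairs defined in Step 1.

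\bino
{\em Assumption (G).} There are $M_0,\mu_0,c_0,\gamma_0>0$ with the following properties. The transition matrix of $\hat A$ from time $\theta$ to time $t\ge\theta$ has norm at most $M_0e^{-\mu_0(t-\theta)}$. For every $\tau$, every $\gamma_0$-pair $(u,\sigma)$ on $[\tau,T]$ and every control $v$ with $\max_k\|v-\hat u\|_{L^1(I_k)}\le\gamma_0$,
\begin{equation}\label{EG}
\int_\tau^T\la\sigma,v-u\ra\dd t+\Gamma(v-u)\ge c_0\sum_k\|v-u\|_{L^1(I_k)}^2 .
\end{equation}

\begin{thm}\label{Tsuff}
Assumptions (A1) and (G) imply (R), with $\kappa,\alpha,\beta$ depending only on $n$, $m$, $M$, $M_0$, $\mu_0$, $c_0$ and $\gamma_0$.
\end{thm}

\begin{proof}
We follow Steps 4 and 5 of the proof in \cite{DQV}, adding a localization in time. Here constants depend on the numbers listed in the theorem.

For a small $\alpha$ let $\mathcal C$ be the set of controls on $[\tau,T]$ with $\|u-\hat u\|_{L^1(I_k)}\le\alpha$ for all $k$. Given $u\in\mathcal C$ and data of size at most $\alpha$, solve the state equation forward and the adjoint equation backward, and put $\sigma=S(t,q)-\rho$. Write both equations as their linearizations along $\hat y$ plus remainders. By the stability in (G), the linearized system maps inputs with uniformly bounded $L^1(I_k)$-norms to bounded functions. A continuation argument then gives $\|q-\hat q\|_\infty\le C\alpha$.

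Take two controls $u_1,u_2\in\mathcal C$ and two such data, and put
\[
\delta u=u_1-u_2,\qquad d_k=\|\delta u\|_{L^1(I_k)},\qquad d=\max_kd_k,\qquad\e=\|D_1-D_2\|.
\]
The two remainders differ by at most $C\alpha(\|q_1-q_2\|_\infty+d)$ in each $L^1(I_k)$. For small $\alpha$ this implies
\begin{equation}\label{Elin}
\|q_1-q_2\|_\infty\le C(d+\e),\qquad\|\sigma_1-\sigma_2-\Lambda\delta u\|_\infty\le C(\alpha d+\e).
\end{equation}
By variation of constants, $\Lambda$ is an integral operator whose kernel is bounded by $Ce^{-\mu_0|t-\theta|}$.

We claim that $d\le C\e$ if $(u_2,\sigma_2)$ is a $\gamma_0$-pair and
\begin{equation}\label{Evi}
\int_{I_k}\la\sigma_1,\delta u\ra\dd t\le0\qquad\text{for all }k .
\end{equation}
Fix $k_0$, and for $j\ge0$ let $N_j=\{k:|k-k_0|\le j\}$. Apply \eqref{EG} to $(u_2,\sigma_2)$ and to the control $v$ that equals $u_1$ on the cells with $k\in N_j$ and equals $u_2$ elsewhere. By \eqref{Evi} and \eqref{Elin},
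\[
c_0\sum_{k\in N_j}d_k^2\le C\sum_{k\in N_j,\ l\notin N_j}e^{-\mu_0|k-l|}d_kd_l+C(\alpha d+\e)\sum_{k\in N_j}d_k .
\]
For $\mu\in(0,\mu_0]$ multiply by $(1-e^{-\mu})e^{-\mu j}$ and sum over $j$. With $w_k:=e^{-\mu|k-k_0|}$ we get
\[
c_0\sum_kw_kd_k^2\le C\sum_{k,l}|w_k-w_l|e^{-\mu_0|k-l|}d_kd_l+C(\alpha d+\e)\sum_kw_kd_k .
\]
Since $|w_k-w_l|\le2\sqrt{w_kw_l}\,\sinh(\mu|k-l|/2)$, the double sum is at most $C\mu\sum_kw_kd_k^2$. We fix $\mu$ so small that this term is absorbed on the left. The Cauchy--Schwarz inequality gives $d_{k_0}\le C(\alpha d+\e)$. As $k_0$ is arbitrary, the claim follows for small $\alpha$.

For data $D_1$ of size at most $\beta\le\alpha$, the cost of the disturbed problem is weakly continuous on the weakly compact set $\mathcal C$. Let $u_1$ be a minimizer. The derivative of the cost at $u_1$ is $\sigma_1$, and $\mathcal C$ is a product of convex sets over the cells. Hence \eqref{Evi} holds with $u_2=\hat u$. The claim, applied with the reference data as $D_2$, gives $d\le C\beta$. If $\beta/\alpha$ is small, the $L^1$-constraints are inactive. Then $u_1\in\M(\sigma_1)$ and $\|y_1-\hat y\|\le\alpha$, which proves existence.

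Finally, any two solutions within $\alpha$ of $\hat y$ satisfy \eqref{Evi}, and they give $C\alpha$-pairs by \eqref{Edot}. For $C\alpha\le\gamma_0$, the claim and \eqref{Elin} give \eqref{ER} and uniqueness.
\end{proof}

\begin{rem}
Condition (A2) of \cite{DQV} requires
\[
\int_0^T\la\sigma,v-u\ra\dd t+\Gamma(v-u)\ge c_0\|v-u\|_1^2
\]
for all controls $u,v$ that are $L^1$-close to $\hat u$, and all $\sigma$ that are $W^{1,\infty}$-close to $\hat\sigma$ and satisfy $u\in\M(\sigma)$. For a fixed $T$, this condition and $K=0$ imply (G), with parameters depending on $T$.

Indeed, the stability requirement is then automatic. Moreover, $\M(\hat\sigma)=\{\hat u\}$ almost everywhere. Otherwise take a second selection close to $\hat u$, let $u$ be the midpoint of the two, and let $v$ alternate rapidly between them. Then the left-hand side above tends to zero while $\|v-u\|_1$ stays fixed. By upper semicontinuity and dominated convergence, selections of $\M(\sigma)$ are therefore $L^1$-close to $\hat u$ when $\sigma$ is uniformly close to $\hat\sigma$. Given a pair on $[\tau,T]$, extend $\sigma-\hat\sigma$ to $[0,\tau]$ as a constant, and extend $u$ and $v$ by the same selection of $\M(\sigma)$. Then (A2) gives \eqref{EG}. Thus our results apply under the hypotheses of the main theorem of \cite{DQV}.
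\end{rem}

\bino
{\bf Example 1.} Let $n=m$, $U=[0,1]^m$, and consider
\[
\min\int_0^T\big[\la s_0(t),u\ra+\e g_1(x,u)\big]\dd t,\qquad\dot x=-x+u,\quad x(0)=0 .
\]
Here $g_1$ is smooth and affine in $u$, and the components of $s_0$ are smooth periodic functions with simple zeros. For every $T$ and every extremal, the quantities $\hat p$, $K$ and $\|\hat\sigma-s_0\|_{1,\infty}$ are $O(\e)$, and
\[
|\Gamma(\delta u)|\le C\e\sum_k\|\delta u\|^2_{L^1(I_k)} .
\]
If $\e$ and $\gamma_0$ are small, the function $\sigma$ of any $\gamma_0$-pair is $W^{1,\infty}$-close to $s_0$. Hence the set $\{t\in I_k:|\sigma_i(t)|\le r\}$ has measure at most $Cr$, and for all $r>0$
\[
\int_{I_k}\la\sigma,v-u\ra=\sum_i\int_{I_k}|\sigma_i||v_i-u_i|\ge r\|v-u\|_{L^1(I_k)}-Cr^2 .
\]
Optimizing in $r$ shows that (G) holds for small $\e$, with parameters independent of $T$. The objective may be non-convex, $K$ may be nonzero, and several components of the control may switch simultaneously.

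\section{An application: receding horizon control}\label{Srhc}

We assume (A1) and (R), and use the constants of Theorems \ref{Tdecay} and \ref{Tfb}. The true problem is $(\p_z)$ with $x(0)=x^0$, where $\|z\|_\sim\le\delta$ and $\nu=0$. The controller does not know $z$. We compare it with the extremal $\bar y=y(0,x^0,z)$, which is optimal in $\T_\varrho$ when all of $z$ is known in advance.

Fix a window length $\Theta\ge2$ and sampling times $0=t_0<t_1<\dots<t_N=T$ with steps at most $h$. At time $t_i$ the controller receives a measurement $x(t_i)+e_i$ and a forecast $z^i$ on $[t_i,t_i']$, where $t_i':=\min\{t_i+\Theta,T\}$. On this window it computes a {\em prediction} $(q^i,u^i)$ such that
\begin{equation}\label{Epred}
\dot q^i=X(t,q^i,u^i)+\zeta^i,\qquad u^i\in\M(S(t,q^i)-\rho^i+\eta^i),
\end{equation}
and $x^i(t_i)=x(t_i)+e_i$. It then applies $u^i$ on $[t_i,t_{i+1})$. We require $p^i(T)=0$ if $t_i'=T$, and impose no terminal condition otherwise. The term $\eta^i\in L^\infty$ is a numerical residual. {\em If $K$ is not identically zero, we require $\eta^i=0$.}

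As in condition (C1) of \cite{DQV}, remote solutions have to be excluded. The constant $\gamma_3$ below is fixed in Lemma \ref{Lpred}.

\bino
{\em Assumption (C).} Every prediction satisfies $\|q^i-\hat q\|_\infty+\|z^i\|_\sim+\|\eta^i\|_\infty\le\gamma_3$.

\bino
Proposition \ref{Pterm} shows that a quadratic terminal cost enforces (C). The error of step $i$ is
\[
E_i:=h+|e_i|+\|\eta^i\|_\infty+\sum_je^{-\lambda(j-t_i)}\|z^i-z\|_{I_j}+e^{-\lambda\Theta},
\]
where the sum runs over the cells of the window. Forecast errors are thus discounted exponentially with their lead time. Let $\bar E_k$ be the largest $E_i$ among the steps that meet $I_k$.

\begin{lem}\label{Lpred}
There are constants $\gamma_3,C$ such that, for every prediction satisfying (C) and every $(t_i,\chi)\in\T_\varrho$,
\[
|p^i(t_i)-P(t_i,\chi)|\le C\Big(|x^i(t_i)-\chi|+\|\eta^i\|_\infty+\sum_je^{-\lambda(j-t_i)}\|z^i-z\|_{I_j}+e^{-\lambda\Theta}\Big).
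\]
\end{lem}

\begin{proof}
Put $\sigma=S(t,q^i)-\rho^i$. We first remove $\eta^i$, which is needed only when $K=0$. In that case $\|\sigma-\hat\sigma\|_{1,\infty}\le C\gamma_3$ by \eqref{Edot}. Extend $\sigma-\hat\sigma$ to $[t_i,T]$ as a constant, and select $v\in\M(\sigma)$. By \eqref{ED} for the reference pair, $(v,\sigma)$ is a $C\gamma_3$-pair. By \eqref{ED} for this new pair, $\|v-u^i\|_{L^1(I_k)}\le C\|\eta^i\|_\infty$ on the window.

Apply the correction \eqref{EW} to $(q^i,u^i)$ and $v$, with $W(t_i)=0$, and replace $\rho^i$ by $S(t,q^i+W)-\sigma$. We obtain a solution of \eqref{EOS} on the window, with the same $q$ at $t_i$. By \eqref{Edot} and \eqref{EW2}, its data have size $O(\gamma_3)$. Its disturbance on each cell and its terminal co-state have changed by $O(\|\eta^i\|_\infty)$. It is therefore enough to consider exact solutions of \eqref{EOS} on the window.

If $t_i'=T$, the claim is Theorem \ref{Tdecay}. Otherwise we extend the solution to $[t_i,T]$. By \eqref{Edot} and \eqref{ED}, it gives a $\gamma$-pair $(u,\sigma)$ on the window with $\gamma=C\gamma_3$. Let $r=C_4\sqrt\gamma$, where the constant $C_4$ exceeds the Lipschitz constant of $\hat\sigma$ by at least $1$. By Lemma \ref{Losc} there is $t^*\in[t_i'-1,t_i'-\frac12]$ with $\omega(\hat\sigma(t^*),r)\le Cr$.

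Keep the pair up to $t^*$. On $[t^*,t^*+\sqrt\gamma]$ let $\sigma-\hat\sigma$ go linearly to zero, and select $u\in\M(\sigma)$. After that, use $(\hat u,\hat\sigma)$. On the transition interval both $\sigma$ and $\hat\sigma$ stay within $r$ of $\hat\sigma(t^*)$, so $|u-\hat u|\le Cr$ there. Hence the new pair is a $C\sqrt\gamma$-pair on $[t_i,T]$.

Lift it on $[t^*,T]$ as in Step 1, with $W(t^*)$ chosen so that $q$ is continuous. The result solves \eqref{EOS} on $[t_i,T]$, lies within $C\sqrt\gamma$ of $\hat y$, and has data of size at most $C\sqrt\gamma$. These data are unchanged on $[t_i,t_i'-1]$. For small $\gamma_3$, Theorem \ref{Tdecay} applies, and the data after $t_i'-1$ contribute $O(e^{-\lambda\Theta})$.
\end{proof}

\begin{thm}\label{Trhc}
Let (A1), (R) and (C) hold. There are constants $\delta',C$ such that, if $E_i\le\delta'$ for all $i$, then the process $(x,u)$ generated by the controller satisfies
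\[
\|(x,u)-(\bar x,\bar u)\|_{I_k}\le C\sum_{j\le k}e^{-\lambda(k-j)}\bar E_j,\qquad
0\le J_z(u)-J_z(\bar u)\le C\sum_k\bar E_k^2 .
\]
If the plant has in addition a mismatch $\varphi$ as in Theorem \ref{Tfb}(iii), then instead
\[
\|(x,u)-(x^*,u^*)\|_{I_k}\le Ce^{Ck}\max_{j\le k}\bar E_j,
\]
where $(x^*,u^*)$ solves the exact closed loop \eqref{Eplant} with $x^*(0)=x^0$.
\end{thm}

\begin{proof}
As long as $x$ stays in $\T_\varrho$, Lemma \ref{Lpred} with $\chi=x(t_i)$ shows that $S(t,q^i)-\rho^i$ and $\Sigma(t,x)$ differ by $O(E_i)$ at $t_i$. Both are $C$-Lipschitz in $t$. Hence on $[t_i,t_{i+1})$ we have $u\in\M(\Sigma(t,x)+\eta)$ with $|\eta|\le CE_i$. For $C\delta'\le\delta$, Step 6 shows that $x$ never leaves $\T_{\varrho/2}$, and Theorem \ref{Tfb} gives all the estimates.
\end{proof}

\begin{prop}\label{Pterm}
Let (A1) and (R) hold. There are constants $Q,\delta''$ with the following property. Let $\tau<\tau'<T$, and let $(\chi,z')$ be data on $[\tau,\tau']$ of size at most $\delta''$. Consider $(\p_{z'})$ on $[\tau,\tau']$, restricted to $\T_\varrho$, with $x(\tau)=\chi$ and terminal cost
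\[
\phi(x):=\la\hat p(\tau'),x\ra+Q|x-\hat x(\tau')|^2 .
\]
This problem has a solution. Every solution, together with its co-state, satisfies \eqref{Epred} with zero residual and the bound in (C).
\end{prop}

\begin{proof}
Let $\e$ be the size of the data. Extend $z'$ to $[0,T]$, continuing $\xi',\pi'$ by zero and $\rho'$ by constants. In this proof $V,P,\ell$ refer to $z'$. We have $|P(\tau',\hat x(\tau'))-\hat p(\tau')|\le\kappa\e$. Let $\Psi$ be the function $\phi-V(\tau',\cdot)$ minus its value at $\hat x(\tau')$. By \eqref{EC11}, for a large constant $Q$,
\[
-C\e^2\le\Psi(x)\le C(\e^2+|x-\hat x(\tau')|^2).
\]
Up to an additive number, the cost of a process is $\ell_{[\tau,\tau']}(x,u)+\Psi(x(\tau'))$. The extremal $y(\tau,\chi,z')$ is feasible, and for it this quantity is at most $C\e^2$. A minimizer $(x,u)$ exists by weak compactness, and it has $\ell_{[\tau,\tau']}(x,u)\le C\e^2$.

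By Lemma \ref{Lgrowth} and \eqref{Efan}, $\|x-\hat x\|_\infty\le C\e$, and the integral of $u-\hat u$ over any subinterval of a cell is $O(\e)$. So the state constraint is inactive, and the minimum principle holds with $|p(\tau')-\hat p(\tau')|\le C\e$.

It remains to bound $p-\hat p$. If $\tau'-t\ge2$ and the bound in (C) holds on $[t,\tau']$, then Lemma \ref{Lpred}, applied to this window, gives
\[
|p(t)-\hat p(t)|\le C\e+Ce^{-\lambda(\tau'-t)} .
\]
Choose a constant $\Theta_0\ge2$ such that the last term is at most $\gamma_3/4$ for $\tau'-t\ge\Theta_0$. For $\tau'-t\le\Theta_0$ we have $|p-\hat p|\le C\e$. This follows from the adjoint equation by Gronwall's inequality, after the term $\hat H_{ux}^\top(u-\hat u)$ is integrated by parts. If $\delta''$ is small, continuation backward in $t$ now gives the bound in (C) on all of $[\tau,\tau']$.
\end{proof}

When $t_i'=T$, the extremal $y(t_i,x(t_i)+e_i,z^i)$ serves as the prediction. The first estimate in Theorem \ref{Trhc}, applied up to time $t_i$, involves only the preceding steps. By induction, (C) therefore holds automatically for the scheme with the terminal cost $\phi$, provided that $z$, the forecasts and the errors $E_i$ are sufficiently small.

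\begin{rem}
Let $K=0$ and $z=0$. Suppose that $t_i=ih$, that $T$ and $\Theta$ are multiples of $h$, and that the predictions solve the optimality system of the Euler discretization,
\begin{gather*}
x_{j+1}=x_j+hf(t_j,x_j,u_j),\qquad p_j=p_{j+1}+h\nabla_xH(t_j,x_j,p_{j+1},u_j),\\
u_j\in\M\big(S(t_j,(x_j,p_{j+1}))\big).
\end{gather*}
Interpolate $x_j$ and $p_j$ linearly, and $u_j$ by step functions. If the interpolants stay near $\hat q$ as required in (C), they satisfy \eqref{Epred} with $\rho^i=0$ and $\|z^i\|_\sim+\|\eta^i\|_\infty\le Ch$. For sufficiently small $E:=h+\max_i|e_i|+e^{-\lambda\Theta}$, Theorem \ref{Trhc} gives
\[
\max_k\|(x,u)-(\hat x,\hat u)\|_{I_k}\le CE,\qquad\frac{J_0(u)-J_0(\hat u)}{T}\le CE^2 .
\]
With measurement errors of order $h$, a window of length about $\lambda^{-1}\ln(1/h)$ thus gives first order accuracy of the control on every unit interval, however large $T$ is. For Euler predictions (C) remains an assumption, since Proposition \ref{Pterm} concerns the continuous-time problem.
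\end{rem}

\end{document}
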